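\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{The Smallest Ensembles of Weak Classifiers in the Latent Group Model, for Meta-Learners of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Jaffe, Fetaya, Nadler, Jiang and Kluger, classifiers form groups that share a binary latent variable, and the optimal meta-learner is non-linear. We determine how much can be gained from this structure, and which interactions between the predictions are needed to gain it.
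Suppose all sensitivities and specificities lie within $\delta/2$ of $1/2$, fix a target balanced error $\varepsilon\in(0,1/2)$, and let $\delta\to0$. Under conditional independence, reaching the target takes $\Theta(\delta^{-2})$ classifiers. We prove that the smallest ensemble in the latent group model that reaches it has $(1+o(1))\ln(\frac1{2\varepsilon})\log_2(1/\delta)/(2\delta)$ classifiers. If the meta-learner must be the sign of a polynomial of degree $D$, the smallest size is $\Theta(D\,\delta^{-1-1/D})$, uniformly for $1\le D\le\ln(1/\delta)$. The lower bounds hold even if all parameters are known. In the matching examples, the meta-learner can be built from unlabeled data. We also construct ensembles of $m$ classifiers whose optimal error is at most $\exp(-m^{1/2-\zeta})$, for any fixed $\zeta\in(0,1/2)$, although every polynomial rule of degree up to $c_\zeta\log m$ is asymptotically no better than guessing. The exponent $1/2$ is optimal in this model.
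\end{abstract}

\section{Introduction}

An unsupervised ensemble learner merges the predictions of many classifiers without seeing any labels. Its simplest setting is the model of Dawid and Skene \cite{DS}, where the classifiers are independent given the label. There the best meta-learner is a weighted vote, and its error is well understood \cite{BK,GLZ,KA}. In particular, if each classifier is correct with probability $(1+\delta)/2$ on both classes, then about $\delta^{-2}$ of them are needed for a reliable prediction.

Real classifiers are often dependent. Jaffe et al.\ \cite{JFNJK} therefore placed a layer of binary latent variables between the label and the classifiers. They showed how to detect the resulting groups from the covariance matrix, and derived a non-linear meta-learner, L-SML. On several datasets it did better than the Dawid--Skene rule supplied with the true accuracies. They did not analyze how large such gains can be.

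Another way to handle dependence is to add interaction terms to a weighted vote. Donmez et al.\ \cite{DLB} studied pairwise interactions. More recently, Balasubramanian et al.\ \cite{BPK} used class-dependent Ising models, whose optimal rule is quadratic. They proved that the rule based on conditional independence can keep a constant error while the optimal error vanishes. This leaves open whether pairwise interactions, or those of some higher fixed order, can do the work of a latent layer.

Dependence is not always harmful. Negative dependence can improve a majority vote \cite{KWSD}. With no model at all, two coin flips can determine the label through their product. For trees of binary symmetric channels, in contrast, Evans et al.\ \cite{EKPS} showed that shared latent variables only lose information. Mossel \cite{M} showed that asymmetric channels on deep trees behave differently and can beat linear estimators. Bounds on the correlation of low degree polynomials with the root of a deep tree appear in \cite{KoM,HM}.

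In this paper we address two questions about the model of \cite{JFNJK}: (i) how few weak classifiers can suffice; and (ii) how the answer depends on the order of the interactions that the meta-learner may use. We answer the first with its exact leading constant. We answer the second up to constant factors, for all orders at once. The results are summarized in Table \ref{tab}. They show that every additional order changes the power of $\delta$, so no fixed order can replace the latent layer. To our knowledge, no such hierarchy was known for label aggregation.

In Sec.~\ref{sec:setup} we define the problem, and show that there is no gain over $\delta^{-2}$ when the latent variables are symmetric. In Sec.~\ref{sec:example} we construct ensembles that do gain, although all their conditional covariances are non-negative. Sec.~\ref{sec:main} contains our main results, whose lower bounds cover all group structures and all parameters compatible with the given accuracy. In Sec.~\ref{sec:gap} we drop the assumption on accuracy, and find how small the optimal error can be when all low order rules fail. All proofs are in the appendix.

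\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Linear & Pairwise & Order $D\le\ln(1/\delta)$ & Unrestricted\\
\hline
Dawid--Skene model & $\delta^{-2}$ & $\delta^{-2}$ & $\delta^{-2}$ & $\delta^{-2}$\\
\hline
Latent group model & $\delta^{-2}$ & $\delta^{-3/2}$ & $D\,\delta^{-1-1/D}$ & $\delta^{-1}\ln(1/\delta)$\\
\hline
\end{tabular}
\caption{The smallest size of a $\delta$-weak ensemble that reaches balanced error $\varepsilon$, as $\delta\to0$, up to factors that depend only on $\varepsilon$.}
\label{tab}
\end{table}

\section{Problem Setup}\label{sec:setup}

\paragraph{Notations.}
Let $Y\in\{\pm1\}$ be the label and $b=\E[Y]\in(-1,1)$ the class imbalance. The predictions $f_1,\dots,f_m\in\{\pm1\}$ have sensitivities $\psi_i=\Pr(f_i=1|Y=1)$ and specificities $\eta_i=\Pr(f_i=-1|Y=-1)$. We call the ensemble \emph{$\delta$-weak} if
\begin{equation}
|2\psi_i-1|\le\delta\quad\text{and}\quad|2\eta_i-1|\le\delta\qquad\text{for all } i .
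\end{equation}
Let $\mu^\pm$ be the law of $(f_1,\dots,f_m)$ given $Y=\pm1$. A meta-learner is a map $F:\{\pm1\}^m\to\{\pm1\}$. Its balanced error and its advantage are
\begin{align*}
\err(F)&=\tfrac12\big(\mu^+(F=-1)+\mu^-(F=1)\big),\\
\adv(F)&=1-2\err(F)=\mu^+(F=1)-\mu^-(F=1).
\end{align*}
The largest advantage is the total variation distance $\TV(\mu^+,\mu^-)$. It is attained by the maximum likelihood rule, which is the rule of L-SML with the true parameters.

\paragraph{The latent group model.}
Following \cite{JFNJK}, the classifiers are partitioned into groups $G_1,\dots,G_K$ of sizes $s_1,\dots,s_K$. Group $k$ has a latent variable $\alpha_k\in\{\pm1\}$, and these variables are independent given $Y$. Put $a_k^\pm=\Pr(\alpha_k=1|Y=\pm1)$. If $\alpha_k=1$, the predictions in $G_k$ follow a product law $P_k$ with means $p_i$. If $\alpha_k=-1$, they follow a product law $Q_k$ with means $q_i$. Thus
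\begin{equation}\label{eq:model}
\mu^\pm=\bigotimes_{k=1}^K\mu_k^\pm,\qquad \mu_k^\pm=(1-a_k^\pm)Q_k+a_k^\pm P_k .
\end{equation}
From now on, \emph{ensemble} always means one of the form \eqref{eq:model}. We describe each group by
\[
w_k=a_k^++a_k^-,\qquad \theta_k=|a_k^+-a_k^-|,\qquad \lambda_k=\sum_{i\in G_k}(p_i-q_i)^2 .
\]
Renaming the two values of $\alpha_k$ replaces $w_k$ by $2-w_k$, so we always assume $w_k\le1$.

\paragraph{The order of a meta-learner.}
We say that $F$ has \emph{order $D$}, for an integer $D\ge1$, if $F=\sign(h)$ for a real polynomial $h$ of degree at most $D$. Here $\sign(0)=1$, and the coefficients of $h$ are unrestricted. Order one gives the weighted votes with a threshold. The likelihood ratio rule of any log-linear model with interactions among at most $D$ classifiers has order $D$, however the model was fitted.

\paragraph{Remark on symmetric latent variables.}
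The score matrix of \cite{JFNJK} was analyzed there for symmetric latent variables, that is, for $w_k=1$. The Dawid--Skene model is the special case $\alpha_k=Y$. In this case dependence cannot reduce the size below order $\delta^{-2}$.

\begin{lemma}\label{lem:sym}
Let $\delta\le1/8$. If a $\delta$-weak ensemble has $w_k\ge w>0$ for all $k$, then every meta-learner satisfies $\adv(F)\le4\delta\sqrt{m/w}$.
\end{lemma}

\paragraph{Problem Formulation.}
Fix $\varepsilon\in(0,1/2)$. We study the following quantities as $\delta\to0$.
\begin{enumerate}
\item $M(\delta,\varepsilon)$, the smallest size of a $\delta$-weak ensemble on which some meta-learner has balanced error at most $\varepsilon$.
\item $M_D(\delta,\varepsilon)$, the smallest such size when the meta-learner must have order $D$.
\end{enumerate}
Both describe the best case. A lower bound on them applies to every $\delta$-weak ensemble, whereas an upper bound is an example.

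\section{Ensembles that gain from dependence}\label{sec:example}

\paragraph{The construction.}
By Lemma \ref{lem:sym}, a large gain requires latent variables with a rare value. For $0<\delta\le1/8$, let $\mathcal E(\delta,K,s)$ have $K$ groups of size $s$, with
\begin{equation}
a_k^-=0,\qquad a_k^+=\theta=\frac{2\delta}{1+\delta},\qquad p_i=1,\qquad q_i=-\delta .
\end{equation}
Each group has a source that occasionally recognizes a positive instance, and then all its members predict $1$. Otherwise they make independent, almost fair guesses. This is a sparse mixture, of the kind studied in signal detection \cite{DJ}.

Every classifier has $\psi_i=\eta_i=(1+\delta)/2$. Two classifiers in the same group have covariance $2\delta(1-\delta)$ given $Y=1$, and all other conditional covariances between distinct classifiers vanish.

\paragraph{Two meta-learners.}
Let $F_*$ predict $1$ exactly when some group unanimously predicts $1$. For $D\le s$, define the order $D$ rule
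\begin{equation}
F_D=\sign\Big(\sum_{k=1}^K u_k-\frac12\Big),\qquad u_k=\binom sD^{-1}\sum_{S\subseteq G_k,\ |S|=D}\ \prod_{i\in S}f_i .
\end{equation}

\begin{lemma}\label{lem:upper}
On $\mathcal E(\delta,K,s)$,
\[
\err(F_*)\le\tfrac12e^{-\theta K}+\tfrac12K2^{-s},\qquad
\err(F_D)\le\tfrac12e^{-\theta K}+\frac{4K(1+s\delta^2)^D}{\binom sD}+4K^2\delta^{2D}.
\]
\end{lemma}

Both rules use about $1/\delta$ groups, so that some source recognizes a typical positive instance. To tell this event from noise, $F_*$ needs $2^s$ to exceed $K$, while $F_D$ needs $\binom sD$ to exceed $K$. This gives groups of size about $\log_2(1/\delta)$ and $D\delta^{-1/D}$, respectively.

\paragraph{Learning without labels.}
The rules $F_*$ and $F_D$ depend only on the partition into groups. Within this family the partition is easy to find, without knowing $\delta$, $K$, $s$ or $b$. Given $n$ independent unlabeled instances, compute the empirical means of $f_if_j$ for $i\ne j$. Place $i$ and $j$ together if their mean exceeds the midpoint of the smallest and largest of these means.

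\begin{lemma}\label{lem:learn}
On $\mathcal E(\delta,K,s)$ with $K,s\ge2$, this procedure returns the true partition with probability at least $1-m^2\exp\big(-n(1+b)^2\delta^2(1-\delta)^2/32\big)$.
\end{lemma}

\section{The smallest ensemble size}\label{sec:main}

A general ensemble may have groups of many sizes, with different parameters for every classifier. We now show that this freedom does not improve on Sec.~\ref{sec:example}.

\paragraph{Unrestricted meta-learners.}
Here the construction is optimal, including its leading constant.

\begin{theorem}\label{thm:all}
For every fixed $\varepsilon\in(0,1/2)$, as $\delta\to0$,
\[
M(\delta,\varepsilon)=(1+o(1))\,\ln\Big(\frac1{2\varepsilon}\Big)\,\frac{\log_2(1/\delta)}{2\delta}.
\]
\end{theorem}

The proof shows that a group contributes at this scale only if the Kullback--Leibler divergence of $P_k$ from $Q_k$ is at least about $\ln(1/\delta)$. The weakness of its members then limits how often its latent variable can respond to the label.

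\paragraph{Meta-learners of order $D$.}
Our main result covers the whole range between weighted votes and maximum likelihood.

\begin{theorem}\label{thm:order}
For every $\varepsilon\in(0,1/2)$ there are $c,C,\delta_0>0$ such that for all $0<\delta<\delta_0$ and all integers $1\le D\le\ln(1/\delta)$,
\[
c\,D\,\delta^{-1-1/D}\ \le\ M_D(\delta,\varepsilon)\ \le\ C\,D\,\delta^{-1-1/D}.
\]
\end{theorem}

Since $M_D\ge M$ and $M_D$ is non-increasing in $D$, the two theorems also give $M_D=\Theta(\delta^{-1}\ln(1/\delta))$ for all larger $D$. Hence $M_D=O(M)$ if and only if $D=\Omega(\ln(1/\delta))$.

\paragraph{From moments to signs.}
Comparing the mean and variance of a polynomial under $\mu^+$ and $\mu^-$ does not prove the lower bound. Its variance may come from a rare event, while its sign still predicts the label. Lower bounds that overcome this difficulty were proved by Diakonikolas et al.\ \cite{DKLP} for a Gaussian testing problem.

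We use random restrictions, as in \cite{Kane,KKL,KeM}. After most groups are fixed, the polynomial should be almost constant on the rest. To obtain the factor $D$ in Theorem \ref{thm:order}, we may lose only a factor exponential in $D$ in this step. The following lemma makes that possible. To \emph{resample at rate $\rho$} means to select each block independently with probability $\rho$, and replace the selected blocks by independent copies.

\begin{lemma}\label{lem:stable}
Let $x$ consist of independent blocks, each a finitely supported real random vector, and let $h$ be a real polynomial of degree at most $D$ in their coordinates. Let $d\ge1$ be odd, and obtain $x'$ from $x$ by resampling at rate $d^{-6}$. Then for $0<t\le1$,
\[
\Pr\big(|h(x')-h(x)|>t|h(x)|\big)\le\frac{2600\,D}{t^2\sqrt d}.
\]
\end{lemma}

Its proof borrows two recent ideas. One is a bound on the influence of rational functions, which appears in Grebennikov \cite{G}. The other is the use of weighted spaces of polynomials, from the proof of the asymptotic Gotsman--Linial conjecture \cite{OAI}. We prove the forms that we need, and add a determinant estimate that controls the scale of $|h|$.

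We next turn Lemma \ref{lem:stable} into a bound on the advantage. Write $\exp_D(x)=\sum_{j=0}^Dx^j/j!$.

\begin{lemma}\label{lem:sign}
There is an absolute constant $C_0\ge2$ with the following property. Consider an ensemble with $|q_i|\le1/2$ for all $i$, and put
\[
L_k=(8/3)^D\exp_D(4\lambda_k/3),\qquad \sigma=\max_k\theta_kL_k+\sum_k\theta_k^2L_k .
\]
Then every meta-learner of order $D$ satisfies $\adv(F)\le(C_0^D\sigma)^{1/28}$.
\end{lemma}

In a $\delta$-weak ensemble, the groups for which this bound is unavailable or too large can be handled in total variation. This gives the finite size inequality behind Theorem \ref{thm:order}.

\begin{lemma}\label{lem:master}
There is an absolute constant $C_1$ such that for $\delta\le1/8$, every $\delta$-weak ensemble, every meta-learner $F$ of order $D$ and every real $\Lambda\ge D$,
\[
\adv(F)\le12\,\delta\sqrt m+\frac{2\delta m}{\Lambda}+\Big(\delta\,(C_1\Lambda/D)^D\Big)^{1/28}.
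\]
\end{lemma}

\section{The largest gap between meta-learners}\label{sec:gap}

Finally, we compare low order rules with maximum likelihood on a single ensemble. Part (ii) below needs no assumption on the accuracies.

\begin{theorem}\label{thm:gap}
(i) For every $\zeta\in(0,1/2)$ there are $c>0$ and ensembles of arbitrarily large size $m$ with the following two properties. Some meta-learner of order at most $\log_2m$ has balanced error at most $\exp(-m^{1/2-\zeta})$. Every meta-learner of order at most $c\log_2m$ has balanced error at least $1/2-m^{-c}$.

(ii) If every weighted vote has balanced error at least $1/4$ on an ensemble with $K$ groups, then every meta-learner has balanced error at least $\frac12e^{-8\sqrt K}\ge\frac12e^{-8\sqrt m}$ on it.
\end{theorem}

Thus the exponent $1/2$ in part (i) cannot be increased. In these examples the required order is $\Theta(\log m)$. We do not know whether some other ensembles require a higher order to reach a vanishing error.

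\appendix

\section{Proof of Lemma \ref{lem:sym}}

For two laws on a finite set, let $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. We use the standard inequalities
\[
\TV^2\le H^2\le2\TV,\qquad H^2\le\sum\frac{(\mu-\nu)^2}{\mu+\nu}\le2H^2 .
\]
For product laws, both $H^2$ and $\TV$ are at most the sum of their values on the factors. Also $1-\TV$ is at least the product of its values on the factors.

We record several estimates for a $\delta$-weak ensemble with $\delta\le1/8$, which are used again later. Since $\E[f_i|Y=\pm1]=q_i+a_k^\pm(p_i-q_i)$ lies in $[-\delta,\delta]$ for $i\in G_k$, we have
\begin{equation}\label{eq:weak}
\theta_k|p_i-q_i|\le2\delta,\qquad \theta_k^2\lambda_k\le4\delta^2s_k,\qquad |q_i|\le\delta+w_k|p_i-q_i| .
\end{equation}
Let $H_k^2=H^2(\mu_k^+,\mu_k^-)$. It vanishes if $w_k=0$. Otherwise, since $\mu_k^++\mu_k^-\ge Q_k+w_kP_k$,
\begin{equation}\label{eq:H}
H_k^2\le\theta_k^2\sum\frac{(P_k-Q_k)^2}{Q_k+w_kP_k}.
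\end{equation}

The $i$-th marginals of $P_k$ and $Q_k$ satisfy $H^2\le2(p_i-q_i)^2$. If $|p_i-q_i|\ge1/2$, this follows from $H^2\le2\TV=|p_i-q_i|$. Otherwise $|q_i|\le5/8$, and $H^2$ is at most the $\chi^2$ divergence $(p_i-q_i)^2/(1-q_i^2)$. Hence $H^2(P_k,Q_k)\le2\lambda_k$. The denominator in \eqref{eq:H} is at least $w_k(P_k+Q_k)$, so
\begin{equation}\label{eq:common}
H_k^2\le4\theta_k^2\lambda_k/w_k\le16\,\delta^2s_k/w_k .
\end{equation}
Summing over $k$ proves the lemma. \qed

\medskip
We need one more estimate. Suppose that $\lambda_k\le1$ and that $|q_i|\le1/2$ on $G_k$. Bounding the denominator in \eqref{eq:H} from below by $Q_k$ gives
\begin{equation}\label{eq:faint}
H_k^2\le\theta_k^2\Big(\prod_{i\in G_k}\Big(1+\frac{(p_i-q_i)^2}{1-q_i^2}\Big)-1\Big)\le\theta_k^2\big(e^{4\lambda_k/3}-1\big)\le3\theta_k^2\lambda_k\le12\,\delta^2s_k .
\end{equation}

\section{Proofs of Lemmas \ref{lem:upper} and \ref{lem:learn}}

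\paragraph{Lemma \ref{lem:upper}.}
Call group $k$ active if $\alpha_k=1$. Given $Y=-1$, no group is active. Given $Y=1$, the probability that none is active is at most $e^{-\theta K}$. An active group always predicts $1$ unanimously, and an inactive one does so with probability at most $2^{-s}$. This proves the bound for $F_*$.

For $F_D$, condition on the label and the latent variables. Active groups have $u_k=1$. For inactive groups, the $u_k$ are independent with mean $(-\delta)^D$. Counting pairs of subsets by the size $2j$ of their symmetric difference gives
\[
\E u_k^2=\binom sD^{-1}\sum_{j=0}^D\binom Dj\binom{s-D}j\delta^{2j}\le\binom sD^{-1}(1+s\delta^2)^D .
\]
The sum $W$ of the $u_k$ over inactive groups therefore satisfies $\E W^2\le K\binom sD^{-1}(1+s\delta^2)^D+K^2\delta^{2D}$. If $|W|<1/2$, then $F_D=1$ exactly when some group is active. The bound follows from $\Pr(|W|\ge1/2)\le4\E W^2$. \qed

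\paragraph{Lemma \ref{lem:learn}.}
For classifiers in different groups, $\E[f_if_j]=\delta^2$. For classifiers in the same group, the conditional mean of $f_if_j$ is $\delta^2$ given $Y=-1$, and $\theta+(1-\theta)\delta^2=\delta^2+2\delta(1-\delta)$ given $Y=1$. Its mean is thus $\delta^2+\Gamma$, with $\Gamma=(1+b)\delta(1-\delta)$. The procedure is correct if all empirical means have error less than $\Gamma/4$. By Hoeffding's inequality, each of the $\binom m2$ means violates this with probability at most $2e^{-n\Gamma^2/32}$. \qed

\section{Proof of Theorem \ref{thm:all}}

Put $\LL=\ln(1/\delta)$.

\paragraph{Upper bound.}
Fix $x>\ln(1/(2\varepsilon))$. Take $K=\lceil x/\theta\rceil$ and $s=\lceil\log_2(K\LL)\rceil$. By Lemma \ref{lem:upper}, $\err(F_*)\le\frac12e^{-x}+\frac1{2\LL}<\varepsilon$ for small $\delta$. The size is $Ks=(1+o(1))\,x\log_2(1/\delta)/(2\delta)$.

\paragraph{Lower bound.}
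Fix $0<x<\ln(1/(2\varepsilon))$ and consider a $\delta$-weak ensemble with $m\le x\LL/(2\delta\ln2)$. All $o(\cdot)$ terms below are uniform over such ensembles and their groups. Groups with $w_k=0$ have the same law under both labels, and we ignore them. We divide the others into four types.

\emph{Type 1: $w_k\ge\delta\LL^2$.} By \eqref{eq:common}, $H_k^2\le16\delta s_k/\LL^2$.

In all remaining groups $\theta_k\le w_k<\delta\LL^2$. By \eqref{eq:weak}, they have $|q_i|\le3\delta\LL^2\le1/2$ for small $\delta$. For these groups let $Z_k=\ln(P_k/Q_k)$ and $I_k=\E_{P_k}Z_k$.

\emph{Type 2: $\lambda_k\le1$.} By \eqref{eq:faint}, $H_k^2\le12\delta^2s_k$.

\emph{Type 3: $\lambda_k>1$ and $I_k\le\LL-2\LL^{2/3}$.} Let $R_i$ be the likelihood ratio of the $i$-th marginals. Since $r\ln^2r\le(r-1)^2$ for $r\ge0$,
\[
\Var_{P_k}Z_k\le\sum_{i\in G_k}\E_{Q_k}[R_i\ln^2R_i]\le\sum_{i\in G_k}\frac{(p_i-q_i)^2}{1-q_i^2}\le\frac43\lambda_k .
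\]
Put $z=\LL-\LL^{2/3}$. In \eqref{eq:H}, use $(P_k-Q_k)^2\le P_k^2+Q_k^2$, and split the terms with $P_k^2$ according to whether $Z_k\le z$. With $\theta_k\le w_k$ and Chebyshev's inequality, this gives
\[
H_k^2\le\theta_k^2(1+e^z)+\frac{\theta_k^2}{w_k}P_k(Z_k>z)\le2\theta_k^2e^z+\frac{4\theta_k\lambda_k}{3\LL^{4/3}}.
\]
By \eqref{eq:weak} and $\lambda_k>1$, we have $\theta_k^2\le4\delta^2s_k$ and $\theta_k\lambda_k\le4\delta s_k$. Hence
\[
H_k^2\le8\delta s_ke^{-\LL^{2/3}}+6\delta s_k\LL^{-4/3}.
\]

In each of the first three types, $H_k^2=o(\delta s_k/\LL)$. These groups together therefore have total variation distance $o(1)$.

\emph{Type 4: $\lambda_k>1$ and $I_k>\LL-2\LL^{2/3}$.} The divergence between the $i$-th marginals is a convex function of $p_i$. It vanishes at $p_i=q_i$ and equals $\ln\frac2{1\pm q_i}$ at $p_i=\pm1$. It is therefore at most
\[
\frac{|p_i-q_i|}{1-|q_i|}\ln\frac2{1-|q_i|}=(\ln2+o(1))\,|p_i-q_i| .
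\]
By \eqref{eq:weak}, $\theta_kI_k\le(2\ln2+o(1))\delta s_k$. Summing over groups of this type,
\[
\sum\theta_k\le(2\ln2+o(1))\,\delta m/\LL\le x+o(1).
\]
Each of them has $\TV(\mu_k^+,\mu_k^-)\le\theta_k\le\delta\LL^2=o(1)$. Their joint total variation distance is thus at most $1-\prod(1-\theta_k)\le1-e^{-x}+o(1)$.

Combining the four types, every meta-learner has error at least $\frac12e^{-x}-o(1)$, which exceeds $\varepsilon$ for small $\delta$. \qed

\section{Proof of Lemma \ref{lem:stable}}

We first work on the cube $\{0,1\}^d$, with $d$ odd and $N=2^d$ points. Let $(z,z')$ be uniform among its $dN$ ordered pairs of neighbors, which we call edges. Call two real numbers \emph{comparable} if the absolute value of each is at most $e^{d^2}$ times that of the other. For $c>0$, let $\Phi_c(v)=(v-\mathrm ic)/(v+\mathrm ic)$, which has modulus one for real $v$. We claim that every real polynomial $g$ of degree at most $D$ satisfies
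\begin{align}
\E\,|\Phi_c(g(z))-\Phi_c(g(z'))|^2&\le16D/\sqrt d,\label{eq:fine}\\
\Pr\big(g(z)\text{ and }g(z')\text{ are not comparable}\big)&\le80D/\sqrt d.\label{eq:coarse}
\end{align}
Inequality \eqref{eq:fine} is a version of the influence bound in \cite{G}.

Let $W_j$ be the space of complex functions of degree at most $j$ on the cube, with $W_j=\{0\}$ for $j<0$. Put $j_0=(d-1)/2$, and let $\Pi$ be the $N\times N$ orthogonal projection matrix onto $W_{j_0}$. All binomial coefficients $\binom dj$ are at most $N/\sqrt d$. Hence the dimensions of $W_{j_0\pm D}$ differ from $\dim W_{j_0}=N/2$ by at most $R=DN/\sqrt d$. Expanding $\Pi$ in Walsh characters shows that on every edge
\[
\Pi(z,z')=\kappa:=\frac1N\binom{d-1}{j_0},\qquad\text{and}\qquad \kappa^2\ge\frac1{8d}.
\]
Below, $\|\cdot\|_F$ is the Frobenius norm.

\paragraph{Proof of \eqref{eq:fine}.}
Let $U$ be the diagonal unitary matrix with entries $\Phi_c(g(z))$. The space $(g+\mathrm ic)W_{j_0-D}$ has codimension at most $R$ in $W_{j_0}$, and $U$ maps it into $W_{j_0}$. So $(I-\Pi)U\Pi$ has rank at most $R$ and operator norm at most one. The same holds with $U^*$ in place of $U$. Therefore
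\[
\sum_{z,z'}\Pi(z,z')^2|U_{zz}-U_{z'z'}|^2=\|U\Pi-\Pi U\|_F^2=\|(I-\Pi)U\Pi\|_F^2+\|(I-\Pi)U^*\Pi\|_F^2\le2R .
\]
Keeping only the edges and dividing by $dN\kappa^2\ge N/8$ gives \eqref{eq:fine}.

\paragraph{Proof of \eqref{eq:coarse}.}
Adding a small constant to $g$ keeps incomparable pairs incomparable. We may thus assume that $g$ has no zeros. Let $V=\ln|g|$, and let $\Pi'$ be the orthogonal projection onto $gW_{j_0}$. Both $W_{j_0}$ and $gW_{j_0}$ have codimension at most $R$ in $W_{j_0+D}$. So $\Pi-\Pi'$ is a difference of two orthogonal projections of rank at most $R$, and
\begin{equation}\label{eq:close}
\|\Pi-\Pi'\|_F^2\le2R .
\end{equation}

We next show that $\Pi'$ puts little weight on pairs with very different values of $V$. Let $A$ be the $N\times(N/2)$ zero-one matrix whose columns are the multilinear monomials of degree at most $j_0$. Put $A'=\operatorname{diag}(g)A$, so that $\Pi'=A'(A'^TA')^{-1}A'^T$. For a set $S$ of points, let $A_S$ consist of the rows in $S$, and let $V(S)=\sum_{z\in S}V(z)$. By the Cauchy--Binet formula,
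\[
\Pr(S)=\frac{\det(A_S)^2\,e^{2V(S)}}{\det(A'^TA')}
\]
is a probability distribution on sets of size $N/2$. The same formula with row $z$ deleted, together with the matrix determinant lemma, gives $\Pr(z\in S)=\Pi'(z,z)$.

Scan the points in decreasing order of $V$, keeping each row of $A$ that is linearly independent of those already kept. Call the resulting set $S^*$. Since $\det(A_{S^*})$ is a non-zero integer, $\det(A'^TA')\ge e^{2V(S^*)}$. By Hadamard's inequality,
\[
\E\,e^{2(V(S^*)-V(S))}=\frac{e^{2V(S^*)}\det(A^TA)}{\det(A'^TA')}\le\det(A^TA)\le N^{N/2}.
\]
Jensen's inequality now gives $V(S^*)-\E V(S)\le dN/4$.

For real $v$, let $T=\{z:V(z)>v\}$. The principal submatrix $\Pi'_T$ has eigenvalues in $[0,1]$. Its rank is at most that of $A_T$, which is $|S^*\cap T|$. Since $\Pi'$ is a projection,
\[
\sum_{z\in T,\,z'\notin T}\Pi'(z,z')^2=\tr\Pi'_T-\tr\big((\Pi'_T)^2\big)\le\operatorname{rank}\Pi'_T-\tr\Pi'_T\le|S^*\cap T|-\E|S\cap T| .
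\]
As $|S|=|S^*|$, the integral of the right side over $v$ is $V(S^*)-\E V(S)$. Integrating, and counting each pair in both orders, we get
\begin{equation}\label{eq:scale}
\sum_{z,z'}\Pi'(z,z')^2\,|V(z)-V(z')|\le dN/2 .
\end{equation}

By \eqref{eq:close}, at most $8R/\kappa^2\le64dR$ edges have $|\Pi'(z,z')|<\kappa/2$. By \eqref{eq:scale}, at most $2N/(d\kappa^2)\le16N$ of the other edges have $|V(z)-V(z')|>d^2$. Dividing by $dN$ gives $64D/\sqrt d+16/d$, which proves \eqref{eq:coarse}.

\paragraph{Passing to independent blocks.}
We use a standard device \cite{Peres,BOW}. Draw two independent copies $x^0,x^1$ of $x$, and give each block $k$ an independent uniform index $\omega(k)\in\{1,\dots,d\}$. For $z\in\{0,1\}^d$, let $x(z)$ take its $k$-th block from $x^{z_{\omega(k)}}$. Then $g(z)=h(x(z))$ has degree at most $D$. For a random edge, $(x(z),x(z'))$ has the law of $x$ and its resampling at rate $1/d$. By averaging, \eqref{eq:fine} and \eqref{eq:coarse} hold for the values of $h$ at such a pair.

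\paragraph{Combining the two bounds.}
Select a set $B_1$ of blocks at rate $1/d$, and a subset $B\subseteq B_1$ at rate $d^{-5}$. Obtain $x'$ from $x$ by resampling $B$, and $x''$ from $x$ by independently resampling $B_1$. The pairs $(x,x'')$ and $(x',x'')$ have the same law. By \eqref{eq:coarse}, both $h(x)$ and $h(x')$ are comparable to $h(x'')$, except with probability $160D/\sqrt d$.

Suppose they are, and that $|h(x')-h(x)|>t|h(x)|$. Then $h(x'')\ne0$. Among the numbers $c_j=e^j|h(x'')|$, for integers $|j|\le d^2$, there is one with $|h(x)|/c_j\in[1/2,2]$. For this $j$ we have $\Delta:=|h(x')-h(x)|/c_j>t/2$, and so
\[
|\Phi_{c_j}(h(x))-\Phi_{c_j}(h(x'))|=\frac{2\Delta}{|h(x)/c_j+\mathrm i|\,|h(x')/c_j+\mathrm i|}\ge\frac{2\Delta}{\sqrt5(\sqrt5+\Delta)}\ge\frac t7 .
\]

To bound the probability that this happens for some $j$, condition only on $B_1$ and $x''$. The $c_j$ are then fixed. The blocks of $x$ in $B_1$ keep their original product law, and $x'$ resamples them at rate $d^{-5}$. Apply \eqref{eq:fine} with $d^5$ in place of $d$. By Markov's inequality, each of the at most $3d^2$ indices contributes at most $49\cdot16D/(t^2d^{5/2})$. The total probability is at most $(160+2352/t^2)D/\sqrt d$. \qed

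\section{Proof of Lemma \ref{lem:sign}}

\paragraph{A second moment bound.}
Let $\xi_1,\xi_2,\dots$ be finitely many independent random vectors. Assume that their covariance matrices are at most $\beta I$, with $\beta\ge1$, and that $\sum_k\|\E\xi_k\|^2\le\ell$. For any coefficient tensors $c_T$, with Euclidean norms $\|c_T\|$, we claim that
\begin{equation}\label{eq:moment}
\E\Big(\sum_{|T|\le D}\Big\langle c_T,\bigotimes_{k\in T}\xi_k\Big\rangle\Big)^2\le(2\beta)^D\exp_D(\ell)\sum_T\|c_T\|^2 .
\end{equation}
Expand the sum in the centered vectors $\xi_k-\E\xi_k$. The new coefficient $c'_S$ is the sum over $T\supseteq S$ of $c_T$, contracted with the means indexed by $T\setminus S$. Terms with different $S$ are orthogonal, so the left side is at most $\beta^D\sum_S\|c'_S\|^2$. By Cauchy--Schwarz,
\[
\|c'_S\|^2\le\Big(\sum_{T\supseteq S}\|c_T\|^2\Big)\sum_{|T'|\le D}\ \prod_{k\in T'}\|\E\xi_k\|^2\le\exp_D(\ell)\sum_{T\supseteq S}\|c_T\|^2 .
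\]
Each $T$ has at most $2^D$ subsets, which proves \eqref{eq:moment}.

First apply this inside group $k$, to the scalars $\xi_i=(f_i-q_i)/\sqrt{1-q_i^2}$. Their products are orthonormal under $Q_k$. Under $P_k$ we may take $\beta=4/3$ and $\ell=4\lambda_k/3$. Hence
\begin{equation}\label{eq:L}
\E_{P_k}g^2\le L_k\,\E_{Q_k}g^2\qquad\text{for all $g$ of degree at most $D$.}
\end{equation}

\paragraph{Confining the label to a few groups.}
The lemma is trivial if $\sigma=0$ or $\sigma>1/2$. Otherwise, let $d$ be the largest odd integer with $d\le(2\sigma)^{-1/7}$. Then $d\ge(2\sigma)^{-1/7}/3$. Put
\[
\rho=d^{-6},\qquad a_k=\min(a_k^+,a_k^-)\le\tfrac12,\qquad t_k^\pm=2(a_k^\pm-a_k)/\rho\le2\theta_k/\rho .
\]
Note that $t_k^\pm\le t_k^\pm L_k\le2\sigma/\rho\le1$.

Declare each group \emph{open} with probability $1/2$, and put each open group in a set $B$ with probability $\rho$, all independently. Draw the predictions of group $k$ from
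\[
\begin{cases}
(1-2a_k)Q_k+2a_kP_k&\text{if $k$ is not open,}\\
Q_k&\text{if $k$ is open and $k\notin B$,}\\
\nu_k^\pm=(1-t_k^\pm)Q_k+t_k^\pm P_k&\text{if $k\in B$.}
\end{cases}
\]
The total weight of $P_k$ is $a_k+\rho t_k^\pm/2=a_k^\pm$, so this generates $\mu^\pm$. Call $B$, together with the predictions outside it, the \emph{restriction}. Its law is the same for both labels.

Let $F=\sign(h)$, and let $g$ be the polynomial in the predictions of $B$ obtained from $h$ by fixing the restriction. Write $Q=\bigotimes_{k\in B}Q_k$ and $\gamma=d^{-1/4}/2$. Call the restriction \emph{good} if
\begin{equation}\label{eq:good}
\sum_{k\in B}(2\theta_k/\rho)^2L_k\le1\qquad\text{and}\qquad\Var_Qg\le\gamma\,\E_Qg^2 .
\end{equation}

\paragraph{Most restrictions are good.}
The sum in \eqref{eq:good} has expectation at most $2\sigma/\rho\le1/d$. So the first condition fails with probability at most $1/d$.

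For the second we use hypercontractivity \cite[Theorem 10.21]{OD}. It states that a polynomial $\Delta$ of degree at most $D$ in independent bits, each taking both values with probability at least $1/4$, satisfies $\E\Delta^4\le36^D(\E\Delta^2)^2$. Put $J=8\cdot36^D$.

Complete the restriction twice, by independent samples from $Q$, to obtain $x$ and $x'$. Let $\Delta=h(x)-h(x')$. Given the restriction, $\E\Delta^2=2\Var_Qg$. By the Paley--Zygmund inequality, $\Delta^2\ge\Var_Qg$ with probability at least $2/J$. By Markov's inequality, $h(x)^2>J\,\E_Qg^2$ with probability at most $1/J$. Hence, if the second condition fails, then
\[
\Delta^2>(\gamma/J)\,h(x)^2
\]
with conditional probability at least $1/J$.

Now condition instead on the set of open groups and on the predictions of the other groups. The open groups of $x$ are then independent with laws $Q_k$, and $x'$ resamples them at rate $d^{-6}$. Lemma \ref{lem:stable}, with $t^2=\gamma/J$, bounds the probability of the last display by $2600DJ/(\gamma\sqrt d)$. So the second condition fails with probability at most $5200DJ^2d^{-1/4}$.

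\paragraph{A good restriction almost determines the prediction.}
Fix a good restriction and let $g_0=\E_Qg$. Since $\gamma\le1/2$, we have $\Var_Qg\le2\gamma g_0^2$. If $g_0=0$, then $g$ vanishes identically because $Q$ has full support, and the conditional advantage is zero. Assume $g_0\ne0$.

Let $\phi_k$ be the vector of products $\prod_{i\in S}\xi_i$, over $S\subseteq G_k$ with $1\le|S|\le D$. Under $Q_k$ it has mean zero and identity covariance. By \eqref{eq:L}, every unit vector $c$ satisfies
\[
\E_{\nu_k^\pm}\langle c,\phi_k\rangle^2\le1+t_k^\pm L_k\le2,\qquad\big(\E_{\nu_k^\pm}\langle c,\phi_k\rangle\big)^2\le(t_k^\pm)^2L_k .
\]
The polynomial $g-g_0$ has the form in \eqref{eq:moment} in the vectors $(\phi_k)_{k\in B}$, with $\sum_T\|c_T\|^2=\Var_Qg$. By \eqref{eq:good}, we may apply \eqref{eq:moment} with $\beta=2$ and $\ell=1$. Under either label, this gives
\[
\E(g-g_0)^2\le e\,4^D\Var_Qg\le e\,4^Dd^{-1/4}g_0^2 .
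\]
So under either label $F=\sign(g_0)$, except with probability $e\,4^Dd^{-1/4}$. The conditional advantage is at most this number.

Averaging over restrictions,
\[
\adv(F)\le\big(1+5200DJ^2+e\,4^D\big)\,d^{-1/4}.
\]
The first factor is at most exponential in $D$, and $d^{-1/4}\le3^{1/4}(2\sigma)^{1/28}$. \qed

\section{Proof of Lemma \ref{lem:master}}

We may assume $2\delta m\le\Lambda$, as the bound is otherwise trivial. If $w_k\le1/8$, then $|q_i|\le1/2$ on $G_k$ by \eqref{eq:weak}. We divide the groups into three classes.

\emph{Class 1: $w_k>1/8$ or $\lambda_k\le1$.} By \eqref{eq:common} and \eqref{eq:faint}, $H_k^2\le128\delta^2s_k$. The joint total variation distance of these groups is at most $12\delta\sqrt m$.

\emph{Class 2: the other groups with $s_k\lambda_k\ge\Lambda^2$.} By \eqref{eq:weak},
\[
\TV(\mu_k^+,\mu_k^-)\le\theta_k\le2\delta\sqrt{s_k/\lambda_k}\le2\delta s_k/\Lambda .
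\]
Their joint total variation distance is at most $2\delta m/\Lambda$.

Replace $\mu_k^+$ by $\mu_k^-$ in these two classes. This changes the advantage by at most $12\delta\sqrt m+2\delta m/\Lambda$. Their predictions are now independent of the label and of the other groups, and we condition on them. What remains is a meta-learner of order $D$ on the third class. Its advantage is zero if that class is empty.

\emph{Class 3: $w_k\le1/8$, $\lambda_k>1$ and $s_k\lambda_k<\Lambda^2$.} Since $\lambda_k\le4s_k$, we have $\lambda_k<2\Lambda$. By \eqref{eq:weak}, also $\theta_k\lambda_k\le2\delta\sqrt{s_k\lambda_k}\le2\delta\Lambda$. The function $(\exp_D(4\lambda/3)-1)/\lambda$ is non-decreasing, and $\exp_D(3\Lambda)\ge2\Lambda$. Hence
\[
\frac{\exp_D(4\lambda_k/3)}{\lambda_k}\le1+\frac{\exp_D(3\Lambda)}{2\Lambda}\le\frac{\exp_D(3\Lambda)}{\Lambda}.
\]
For $x\ge D$ we have
\begin{equation}\label{eq:expD}
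\exp_D(x)\le(x/D)^D\exp_D(D)\le(ex/D)^D .
\end{equation}
As $8e<22$, it follows that $L_k\le(22\Lambda/D)^D\lambda_k/\Lambda$. For the third class, the quantity $\sigma$ of Lemma \ref{lem:sign} thus satisfies
\[
\sigma\le\Big(2\delta+\frac{4\delta^2m}{\Lambda}\Big)\Big(\frac{22\Lambda}{D}\Big)^D\le4\delta\Big(\frac{22\Lambda}{D}\Big)^D .
\]
Lemma \ref{lem:sign} gives the result with $C_1=88C_0$. \qed

\section{Proof of Theorem \ref{thm:order}}

In this proof, all implied constants depend only on $\varepsilon$.

\paragraph{Upper bound.}
For $D=1$, take conditionally independent classifiers with $\psi_i=\eta_i=(1+\delta)/2$. By Hoeffding's inequality, their majority vote has error at most $e^{-m\delta^2/2}$.

For $2\le D\le\ln(1/\delta)$, use $F_D$ on $\mathcal E(\delta,K,s)$ with
\[
K=\lceil\ln(1/\varepsilon)/\theta\rceil=O(1/\delta),\qquad s=\lceil D(32K/\varepsilon)^{1/D}\rceil=O(D\delta^{-1/D}).
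\]
Then $\binom sD\ge(s/D)^D\ge32K/\varepsilon$. Both $Ds\delta^2$ and $K^2\delta^{2D}$ tend to zero, uniformly in this range of $D$. For small $\delta$, Lemma \ref{lem:upper} therefore gives $\err(F_D)\le\varepsilon/2+\varepsilon/4+\varepsilon/4$.

\paragraph{Lower bound.}
Suppose that an order $D$ meta-learner has advantage at least $\gamma=1-2\varepsilon$ on a $\delta$-weak ensemble of size $m$. Put $c_1=(\gamma/3)^{28}/C_1$ and $\Lambda=c_1D\delta^{-1/D}$.

If $\Lambda\ge D$, the last term in Lemma \ref{lem:master} equals $(\gamma/3)^D\le\gamma/3$. One of the other two terms is then at least $\gamma/3$, so
\[
m\ge\min\Big\{\Big(\frac\gamma{36}\Big)^2\delta^{-2},\ \frac{\gamma c_1}6\,D\,\delta^{-1-1/D}\Big\}.
\]
The function $D\mapsto D\delta^{-1/D}$ decreases on $[1,\ln(1/\delta)]$. Hence $\delta^{-2}\ge D\delta^{-1-1/D}$, and the bound follows.

If $\Lambda<D$, then $\delta^{-1/D}<1/c_1$, and so $D\delta^{-1-1/D}\le\ln(1/\delta)/(c_1\delta)$. The bound now follows from Theorem \ref{thm:all}. \qed

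\section{Proof of Theorem \ref{thm:gap}}

\paragraph{Part (i).}
Take $\mathcal E(\delta,K,s)$ with $K=\lceil\delta^{\zeta-2}\rceil$ and $s=\lceil\log_2(4/\delta)\rceil$. For small $\delta$ we have $8/\delta\le m\le\delta^{-2}$, and hence $s\le\log_2m\le2s$.

The number of groups that unanimously predict $1$ is a polynomial of degree $s$. Given the label it is binomial. Its success probability is at least $\theta\ge\delta$ if $Y=1$, and at most $2^{-s}\le\delta/4$ if $Y=-1$. By Chernoff's bounds, comparing this number with $K\delta/2$ gives error at most $e^{-K\delta/12}$. Since $K\delta\ge m^{(1-\zeta)/2}$, this is at most $\exp(-m^{1/2-\zeta})$ for small $\delta$.

For the lower bound, note that $4\lambda_k/3=4s(1+\delta)^2/3\le2s$. By \eqref{eq:expD}, $L_k\le(15s/D)^D$ for $D\le s$. Also $\theta+K\theta^2\le10\delta^\zeta$. By Lemma \ref{lem:sign}, every $F$ of order $D\le s$ satisfies
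\[
\adv(F)\le\Big(10\,\delta^\zeta\,(15C_0s/D)^D\Big)^{1/28}.
\]
Choose $t\in(0,1)$ with $(15C_0/t)^t\le2^{\zeta/2}$. The factor $(15C_0s/D)^D$ increases in $D$ on $(0,s]$. For $D\le ts$ it is therefore at most $2^{\zeta s/2}\le2\delta^{-\zeta/2}$. Thus $\adv(F)\le(20\,m^{-\zeta/4})^{1/28}$ for every $F$ of order at most $\frac t2\log_2m$. Part (i) follows with any positive $c<\min(t/2,\zeta/112)$.

\paragraph{Part (ii).}
Let $e_1$ be the smallest error of a weighted vote. Put $T_k=\TV(P_k,Q_k)$, $\tau_k=\TV(\mu_k^+,\mu_k^-)=\theta_kT_k$ and $\Gamma=\sum_k\tau_k^2$. We claim that every ensemble satisfies
\begin{equation}\label{eq:lin}
\tau_k\le1-2e_1\quad\text{for all $k$},\qquad e_1\Gamma\le8 .
\end{equation}
Weighted votes define finitely many functions, so all these quantities are continuous in the parameters. We may therefore assume $|p_i|,|q_i|<1$ and $p_i\ne q_i$.

The function $\ln(P_k/Q_k)$ is affine in the predictions, and $\mu_k^+-\mu_k^-=\pm\theta_k(P_k-Q_k)$. So a weighted vote on $G_k$ alone has advantage $\tau_k$. This proves the first inequality.

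For the second, let $v_i=2-p_i^2-q_i^2$ and $r_k=\sum_{i\in G_k}(p_i-q_i)^2/v_i$. Applying $H^2\le\sum(\mu-\nu)^2/(\mu+\nu)$ to each marginal gives
\[
T_k^2\le\sum_{i\in G_k}\frac{(p_i-q_i)^2}{2-(p_i+q_i)^2/2}\le r_k .
\]
Let $S_k=r_k^{-1}\sum_{i\in G_k}(p_i-q_i)f_i/v_i$. Its mean under $P_k$ exceeds its mean under $Q_k$ by one, and its two variances sum to $1/r_k$. Under any mixture of $P_k$ and $Q_k$, its variance is thus at most $1/r_k+1/4\le2/T_k^2$.

The linear statistic $\sum_k(a_k^+-a_k^-)T_k^2S_k$ has class means that differ by $\Gamma$, and variance at most $2\Gamma$ in each class. If $\Gamma>0$, thresholding it at the midpoint gives error at most $8/\Gamma$ by Chebyshev's inequality. This proves \eqref{eq:lin}.

If $e_1\ge1/4$, then $\tau_k\le1/2$ and $\sum_k\tau_k\le\sqrt{K\Gamma}\le\sqrt{32K}$. Since $1-\tau\ge4^{-\tau}$ on $[0,1/2]$, every meta-learner satisfies
\[
\err(F)\ge\frac12\prod_k(1-\tau_k)\ge\frac12\,4^{-\sqrt{32K}}\ge\frac12\,e^{-8\sqrt K}.
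\]
This completes the proof. \qed

\end{document}
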